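# Near-Minimum Explanations under Dependent Features: A Mixing-Time Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassan, Huang and Katz (2026) showed that the value function of global sufficient reasons is supermodular when features are independent, and that this fails for dependent features. We show that small explanations can be computed without independence or supermodularity. It is enough that the Gibbs sampler of the input distribution mixes rapidly.

Suppose that an arbitrary black-box classifier has a global $\delta$-sufficient reason of size $k$, and that the sampler has relaxation time $\tau$. We find a global $(\delta-\gamma)$-sufficient reason of size $O(\tau k^2/\gamma)$ in polynomial time, whatever the number of features. If the partial correlations between features have bounded norm, as in every bounded-degree Markov random field, the size improves to $O(\tau k/\gamma)$. For fixed $\tau$ and $\gamma$ this is a constant-factor approximation, and we prove that avoiding a polynomial loss in the dependence parameters is NP-hard. We also obtain dimension-free guarantees for global contrastive reasons and, on bounded-degree Markov random fields, for local sufficient reasons on typical inputs.

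## 1 Introduction

A small set of features that accounts for a model's predictions is a useful explanation, but it is hard to compute. Finding a smallest sufficient reason for one prediction is intractable for neural networks and even for decision trees (Barceló et al., 2020). The same holds when the reason only has to preserve the prediction with high probability (Wäldchen et al., 2021; Arenas et al., 2022).

**From hardness to structure.** Bassan et al. (2026) studied *global* reasons, whose quality is averaged over the input distribution. They proved that the global value functions are always monotone. For independent features, they proved that the sufficient one is supermodular and the contrastive one is submodular. Their approximation theorems require a distribution that is both independent and empirical. Such a distribution on $N$ data points has at most $\log_2N$ non-constant features.

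**From structure to algorithms.** For independent features, much more is possible. Methods from tolerant junta testing approximate the best set of $k$ features in polynomial time, if some slack in size and accuracy is allowed (Blais et al., 2019; Iyer et al., 2021). Koriche and Bounia (2026) give a fixed-parameter algorithm for global reasons under product distributions. Blanc et al. (2021) find small local reasons for most uniformly distributed inputs, and name their feature and distributional assumptions as the main limitation of their result.

**From independent to dependent features.** Dependence changes the problem, because a good explanation may consist of features that the model never reads. Let $f$ be the majority of $m$ uniform bits. Add bits $y_1,\dots,y_k$, with $k\ge2$, that are uniform except that their parity agrees with $f$ with probability $0.99$. These $k$ bits form a global $0.98$-sufficient reason, while $o(m)$ of the original bits say almost nothing about the label. Yet no $y_j$ has any influence on $f$, and every proper subset of them is independent of the original bits. Following the influences of $f$ misses this explanation, and so does adding the best single feature at each step.

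### Our Contributions

1. We identify a property that replaces supermodularity. Every feature receives a computable score. The total score of any set bounds the value gained by adding that set, and the total score of all features is small (Proposition 2).
2. We use these scores to approximate cardinally minimal global sufficient reasons, for every black-box model and every rapidly mixing distribution (Theorem 1). To our knowledge, this is the first dimension-free guarantee in this generality. A version of it holds for every distribution (Theorem 2), and a simpler argument handles contrastive reasons (Theorem 3).
3. We extend the local guarantee of Blanc et al. (2021) from the uniform distribution to rapidly mixing Markov random fields of bounded degree (Theorem 4 and Corollary 1).
4. We show that the approximation factor must grow polynomially with the dependence parameters, even for decision trees of depth three (Theorem 5).

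The main text states the results, and the appendix contains the full proofs.

## 2 Preliminaries

**Setting.** Inputs $x$ lie in $\mathcal X_1\times\dots\times\mathcal X_n$ and are drawn from a distribution $\mathcal D$. Unless stated otherwise, each domain may be discrete or continuous. We write $\bar S=[n]\setminus S$ and $a_+=\max(a,0)$. For vector-valued functions, $|\cdot|$ is the pointwise Euclidean norm, while $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathcal D)$.

**Models.** The classifier $f$ is any measurable function with finitely many classes, accessed only by evaluation. This covers neural networks, decision trees and tree ensembles. Let $F(x)$ be the one-hot encoding of $f(x)$, so that $\|F\|=1$.

**Distributions.** We access $\mathcal D$ through a sampler for $\mathcal D(\cdot\mid x_S)$. A call to the sampler or to $f$ counts as one step. Theorems 1 and 2 need only unconditional samples and the ability to resample *one* feature given all the others.

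We use the orthogonal projections
$$E_Sh=\mathbb E[h\mid x_S],\qquad P_B=E_{\bar B},\qquad P_i=P_{\{i\}},\qquad \nabla_i=I-P_i,$$
and we put $L_S=\sum_{i\notin S}\nabla_i$. Thus $P_B$ resamples the features in $B$. The semigroup $e^{-sL_S}$ is the Gibbs sampler that holds $x_S$ fixed and resamples every other feature at rate one.

## 3 Forms of Reasons

**Local reasons.** The local value of $S$ at $x$ is
$$v_x(S)=\Pr_{z\sim\mathcal D}[f(z)=f(x)\mid z_S=x_S].$$
The set $S$ is a *local $\delta$-sufficient reason* if $v_x(S)\ge\delta$. It is an *exact* sufficient reason if $f(z)=f(x)$ for every $z$ in the product domain with $z_S=x_S$.

**Global reasons.** Following Bassan et al. (2026), the global sufficient and contrastive values are
$$v(S)=\mathbb E_x\,v_x(S)=\|E_SF\|^2,\qquad v_{\rm con}(S)=1-v(\bar S).$$
The projection formula shows that both are monotone. A set is a *global $\delta$-sufficient reason* if $v(S)\ge\delta$, and a *global $\delta$-contrastive reason* if $v_{\rm con}(S)\ge\delta$.

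Values of a black-box model can only be estimated, so we allow a slack in the threshold.

> **Approximately Minimal $\delta$-Explanation**
>
> **Input:** Access to $f$ and $\mathcal D$, a threshold $\delta\in(0,1]$, and a slack $\gamma\in(0,1)$.
>
> **Output:** A set of value at least $\delta-\gamma$. Its size is compared with the size $k$ of a smallest set of value at least $\delta$.

## 4 Forms of Dependence

We measure dependence by two standard quantities.

**Definition 1.** The *relaxation time* of $\mathcal D$ is the least $\tau\in[1,\infty]$ such that
$$\|h-E_Sh\|^2\le\tau\sum_{i\notin S}\|\nabla_ih\|^2\qquad\text{for all }S\subseteq[n]\text{ and }h\in L^2(\mathcal D).\tag{1}$$

In other words, the Gibbs sampler decorrelates in about $\tau$ sweeps, whichever features are held fixed.

**Definition 2.** For $i\ne j$, let $\rho_{ij}\in[0,1]$ be the operator norm of $P_iP_j-P_{\{i,j\}}$, and let $\rho_{ii}=0$. The *partial correlation norm* $\rho$ is the spectral norm of the matrix $(\rho_{ij})$.

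The number $\rho_{ij}$ is the largest maximal correlation of $x_i$ and $x_j$ given the other features. It is zero when they are conditionally independent. Several familiar classes have small parameters.

- Independent features have $\rho=0$, and $\tau=1$ by the Efron–Stein inequality.
- In a *Markov random field of degree $\Delta$*, the law of each feature given the others depends only on its at most $\Delta$ neighbors in a graph. Hence $\rho\le\Delta$.
- An Ising model whose interaction matrix satisfies $0\preceq J\preceq(1-c)I$ has $\tau\le1/c$, whatever its degree (Eldan et al., 2022).
- If the density of $\mathcal D$ with respect to a product distribution varies by a factor of at most $C$, then $\tau\le C$. This holds because each norm in (1) is a distance to a fixed subspace. The example in the introduction thus has $\tau\le99$.

## 5 New Properties of the Value Functions

For independent features the operators $\nabla_i$ commute, so $\langle\nabla_ih,\nabla_jh\rangle\ge0$. The following standard fact about pairs of projections bounds the failure of this inequality.

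**Proposition 1.** *For all $h$ and $i\neq j$,*
$$\langle\nabla_ih,\nabla_jh\rangle\ge-\rho_{ij}\|\nabla_ih\|\,\|\nabla_jh\|.$$
*Consequently, if the domains are finite, $\mathcal D$ has full support and $\rho<1$, then $\tau\le1/(1-\rho)$.*

**Scores from the Gibbs sampler.** Fix a set $S$ and a horizon $T>0$. A *run* from $x$ repeats the following step. With probability $1/(1+T|\bar S|)$ it stops, and otherwise it resamples a uniformly chosen feature outside $S$. A run lasts $T$ sweeps on average. Summing a geometric series shows that its transition operator is
$$R_S=(I+TL_S)^{-1}.$$
Let $v_T(S)=\langle F,R_SF\rangle$ be the probability that a run from $x\sim\mathcal D$ ends at a point with label $f(x)$. For $i,j\notin S$, define
$$u_i=T\,\nabla_iR_SF,\qquad G_{ij}=\langle u_i,u_j\rangle,\qquad \psi_i=\sum_{j\notin S}(G_{ij})_+.$$

The functions $u_i$ add up to $F-R_SF$. For large $T$, this is the part of the prediction that $S$ leaves unexplained. Moreover, $u_i$ is orthogonal to every function that ignores feature $i$. So whatever a set $A$ explains must be carried by the $u_i$ with $i\in A$, even if $f$ never reads those features.

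**Proposition 2 (covering property).** *Let $f$ and $\mathcal D$ be arbitrary, and put $t=\min(\tau,T/4)$. Then the following hold.*

1. *$0\le v_T(S)-v(S)\le\tau/T$.*
2. *For every $A\subseteq\bar S$, both $\sum_{i\in A}\psi_i$ and $|A|\sum_{i\in A}G_{ii}$ are at least*
$$m(A)=\Big(\sqrt{v(S\cup A)-v(S)}-\sqrt{v_T(S)-v(S)}\Big)_+^2.$$
3. *$\sum_{i\notin S}G_{ii}\le t\,(1-v(S))$ and $\sum_{i\notin S}\psi_i\le(1+\rho t)(1-v(S))$.*

If $\tau$ is finite and $T\to\infty$, the statements about $\psi$ become
$$v(S\cup A)-v(S)\le\sum_{i\in A}\psi_i,\qquad\sum_{i\notin S}\psi_i\le(1+\rho\tau)(1-v(S)).$$

**Adaptively chosen features.** Local explanations use different features on different inputs. To handle them, we show that a function with no influential feature has little correlation with any shallow decision tree.

**Proposition 3.** *Let $\mathcal D$ be a Markov random field of degree at most $\Delta\ge1$, with domains of size at most $q\ge2$ and relaxation time at most $\tau$. For $\varepsilon\in(0,1)$, put*
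$$r=\lceil e^2\Delta\tau\ln(q/\varepsilon)\rceil,\qquad b=(\Delta+1)^r.$$
*Let $H$ take values in the probability simplex, and let $g$ be computed by a decision tree of depth $k$, with $|g|\le1$. Then*
$$\big|\langle g,H\rangle-\mathbb Eg\cdot\mathbb EH\big|\le k\sqrt{\tau kb}\,\max_j\|\nabla_jH\|+2k^2\varepsilon.$$

## 6 Computational Complexity Results

### 6.1 Global Sufficient Reasons

By Proposition 2, a feature sampled according to its score has a good chance of belonging to an optimal explanation. The algorithm repeats this step.

> **Algorithm 1: Explanation Search by Gibbs Scores**
>
> **Input:** $\delta$, $\gamma$, and a horizon $T\ge1$.
>
> 1. Set $S\leftarrow\emptyset$.
> 2. Estimate $v_T(S)$ to within $\gamma/4$. If the estimate is at least $\delta-\gamma/2$, return $S$.
> 3. For all $i,j\notin S$, compute an estimate $\hat G_{ij}$ of $G_{ij}$ to within $\gamma^2/(128n^2)$.
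> 4. Draw one feature $i\notin S$ with probability proportional to $\sum_j(\hat G_{ij})_+$, and one with probability proportional to $(\hat G_{ii})_+$. If all weights in a draw vanish, choose arbitrarily.
> 5. Add both features to $S$ and go to step 2.

**Theorem 1 (main result).** *Let $f$ be any classifier with a global $\delta$-sufficient reason of size $k$, and let $T\ge16\tau/\gamma$. Algorithm 1 runs in expected time $\mathrm{poly}(n,T,1/\gamma)$. With probability at least $0.9$, it returns a global $(\delta-\gamma)$-sufficient reason of size*
$$O\!\left(\min\{1+\rho\tau,\;k\tau\}\cdot\Big(1+\frac{1-\delta}{\gamma}\Big)\cdot k\right).$$
*The implied constant is absolute.*

The algorithm needs an upper bound on $\tau$, but it needs neither $k$ nor $\rho$. A loose bound on $\tau$ affects only the running time.

For example, consider a bounded-degree Markov random field with $\tau=O(1)$. If some $k$ features explain the model with error $\varepsilon=1-\delta>0$, the algorithm finds $O(k)$ features that explain it with error $2\varepsilon$. Under rapid mixing alone, with no graphical structure, it finds $O(k^2)$ such features.

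If an explanation is evaluated by running the Gibbs sampler for $T$ sweeps, no assumption on $\mathcal D$ is needed.

**Theorem 2.** *Let $\mathcal D$ be any distribution, let $T\ge1$, and suppose that $f$ has a global $\delta$-sufficient reason of size $k$. Algorithm 1 runs in expected time $\mathrm{poly}(n,T,1/\gamma)$. With probability at least $0.9$, it returns a set with $v_T(S)\ge\delta-\gamma$ and*
$$|S|=O\big(\min\{1+\rho T,\;kT\}\cdot k/\gamma^2\big).$$

### 6.2 Global Contrastive Reasons

Contrastive reasons are easier. Their value function is weakly submodular in the sense of Das and Kempe (2011), with ratio $1/\tau$, so the ordinary greedy algorithm works.

**Theorem 3.** *Suppose that $f$ has a global $\delta$-contrastive reason of size $k$, and that a bound $\bar\tau\ge\tau$ is given. In time $\mathrm{poly}(n,\bar\tau,1/\gamma)$ and with probability at least $0.9$, one can find a global $(\delta-\gamma)$-contrastive reason of size at most $\lceil2\tau k\ln(2/\gamma)\rceil$.*

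### 6.3 Local Sufficient Reasons

An *adaptive explainer of depth $k$* reads at most $k$ features of $x$, choosing each on the basis of the values already seen. It returns the set $S(x)$ of features it has read. Let $\mathrm{opt}_k$ be the largest value of $\mathbb E_x\,v_x(S(x))$ over such explainers, with no limit on their computation.

**Theorem 4.** *Let $\mathcal D$ be as in Proposition 3, with $q,\Delta,\tau$ known. Given $k\ge1$, $\gamma\in(0,1)$ and an input $x$, a randomized algorithm returns a set $S(x)$ of size at most*
$$M=(qk/\gamma)^{O(\tau\Delta\log(\Delta+1))}$$
*in expected time $\mathrm{poly}(n,M)$. For every classifier $f$,*
$$\mathbb E\,v_x(S(x))\ge\mathrm{opt}_k-\gamma,$$
*where the expectation is over $x\sim\mathcal D$ and the algorithm's randomness.*

**Corollary 1.** *Fix $q,\Delta,\tau$. Suppose that the smallest exact sufficient reason of $x\sim\mathcal D$ has expected size at most a given $K\ge1$. Then, with probability $1-\eta$ over $x$ and the algorithm, we find a local $(1-\varepsilon)$-sufficient reason of size $\mathrm{poly}(K,1/\varepsilon,1/\eta)$ in expected time $\mathrm{poly}(n,K,1/\varepsilon,1/\eta)$.*

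For uniform bits, Corollary 1 is the main theorem of Blanc et al. (2021).

### 6.4 The Cost of Dependence

**Theorem 5.** *There is a constant $c>0$ such that the following holds for every sufficiently large constant $\kappa$. The input is an integer $k$, a decision tree $f$ of depth three, and an explicit Markov random field that has an efficient conditional sampler and satisfies $1+\rho\tau\le\kappa$. It is NP-hard to distinguish between two cases:*

- *some set of size $k$ has $v(S)\ge0.98$;*
- *every set of size at most $\kappa^ck$ has $v(S)\le0.7$.*

For $\delta=0.98$ and $\gamma=1/4$, the best polynomial-time approximation factor under the promise $1+\rho\tau\le\kappa$ is therefore $\kappa^{\Theta(1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 7 Limitations and Future Work

Our guarantees are useful when the Gibbs sampler can move. On a raw empirical distribution, or one with well-separated modes, $\tau$ may be infinite or very large. Theorem 2 still holds there, but $v_T$ may be much larger than $v$. Three questions remain open.

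1. Can the size $O(\tau k^2/\gamma)$ be made linear in $k$ without a bound on $\rho$?
2. Does Theorem 4 hold under rapid mixing alone, or with an exponent that is independent of $\tau$ and $\Delta$?
3. Corollary 1 compares with the *average* size of exact reasons. Can a polynomial-time algorithm compete, on most inputs, with the smallest exact reason of that particular input? We do not resolve this even for the uniform distribution.

## 8 Conclusion

Supermodularity is lost once features are dependent, but approximability survives. For any black-box classifier, the Gibbs sampler of the input distribution yields scores that lead to small global sufficient reasons. Their size is controlled by the optimum and by the strength of the dependence, and it does not grow with the number of features. The same relaxation time governs contrastive reasons and, on sparse graphical models, local reasons for typical inputs.

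# Appendix

Appendix A discusses related work and the origin of our tools. Appendices B–D prove Propositions 1–3. Appendices E–H prove the theorems and the corollary.

## A Extended Related Work

**Selection under dependence.** Das and Kempe (2011) give spectral guarantees for feature selection in linear regression. Chandrasekaran and Klivans (2025) learn functions that depend on few features under smoothed Markov random fields. Our classifiers are nonlinear and may depend on every feature.

**Global reasons.** For independent features and $T\to\infty$, our scores $\psi_i$ are the normalized influences used by Iyer et al. (2021), and the idea of sampling features by such scores comes from their work. Expressing covariances through the inverse of a Markov generator is classical (Barbour, 1988; Helffer and Sjöstrand, 1994). Stern and Tettenhorst (2019) relate a similar decomposition to the Shapley value. Proposition 1 is a form of the angle criterion of Dymara and Januszkiewicz (2002) and Kassabov (2011). Our contribution is the covering property for dependent features and the resulting algorithm.

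**Local reasons.** Proposition 3 is an analogue of the inequality of O'Donnell et al. (2005) and adapts their hybrid argument. Duminil-Copin et al. (2019) proved a different extension, for monotonic measures. Lemma 1 below uses the disagreement argument of Berger et al. (2005). The algorithm of Theorem 4 is the noise-stabilizing procedure of Blanc et al. (2021), with Gibbs runs in place of independent noise. The passage from exact reasons to decision trees uses the classical fact that certificates of different labels conflict. See Smyth (2002) for a stronger statement under the uniform distribution.

## B Proof of Proposition 1

Write $P_{ij}=P_{\{i,j\}}$. Decompose $h=w+h'$, where $w$ is orthogonal to $\operatorname{ran}P_i+\operatorname{ran}P_j$ and $h'$ lies in the closure of that sum. Then $\nabla_ih=w+\nabla_ih'$ is an orthogonal decomposition, and likewise for $j$. Hence
$$\langle\nabla_ih,\nabla_jh\rangle=\|w\|^2+\langle\nabla_ih',\nabla_jh'\rangle,$$
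and it suffices to prove the inequality for $h'$.

By continuity, assume that $h'=y'+y$ with $y'\in\operatorname{ran}P_i$ and $y\in\operatorname{ran}P_j$. After moving $P_{ij}y$ into $y'$, we have $P_{ij}y=0$. Since $\nabla_ih'=y-P_iy$ and $\nabla_jy=0$,
$$\langle\nabla_ih',\nabla_jh'\rangle=-\langle\nabla_jP_iy,\nabla_jh'\rangle.$$
Let $\Gamma=P_jP_iP_j-P_{ij}=(P_iP_j-P_{ij})^*(P_iP_j-P_{ij})$. Then $0\preceq\Gamma\preceq\rho_{ij}^2I$ and $P_jP_iy=\Gamma y$. Therefore
$$\|\nabla_jP_iy\|^2=\langle y,\Gamma(I-\Gamma)y\rangle\le\rho_{ij}^2\langle y,(I-\Gamma)y\rangle=\rho_{ij}^2\|\nabla_ih'\|^2.$$
Cauchy–Schwarz gives the first claim.

Summing over $i,j\notin S$ yields
$$\|L_Sh\|^2\ge(1-\rho)\sum_{i\notin S}\|\nabla_ih\|^2=(1-\rho)\langle h,L_Sh\rangle.$$
So every nonzero eigenvalue of $L_S$ is at least $1-\rho$. Under full support, the kernel of $L_S$ consists exactly of the functions of $x_S$. This proves (1) with constant $1/(1-\rho)$. ∎

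## C Proof of Proposition 2

Write $R=R_S$ and $F_0=F-E_SF$. Since $L_SE_S=E_SL_S=0$, we have $RF=E_SF+RF_0$. Let $\nu$ be the spectral measure of $F_0$ for $L_S$. Its total mass is $\|F_0\|^2=1-v(S)$. By (1), it is supported on $[1/\tau,\infty)$, where $1/\infty=0$.

**Part 1.** We have
$$v_T(S)-v(S)=\int\frac{d\nu(\lambda)}{1+T\lambda}\in[0,\tau/T].$$
The same formula gives
$$\|RF_0\|^2=\int\frac{d\nu(\lambda)}{(1+T\lambda)^2}\le v_T(S)-v(S).\tag{2}$$

**Part 2.** By the definition of $R$,
$$\sum_{i\notin S}u_i=TL_SRF=F-RF=F_0-RF_0.\tag{3}$$
If $i\notin S\cup A$, the tower property gives $E_{S\cup A}\nabla_i=0$. Applying $E_{S\cup A}$ to (3) therefore gives
$$E_{S\cup A}\sum_{i\in A}u_i=(E_{S\cup A}F-E_SF)-E_{S\cup A}RF_0.$$
The term in parentheses has squared norm $v(S\cup A)-v(S)$. By (2) and the triangle inequality,
$$m(A)\le\Big\|\sum_{i\in A}u_i\Big\|^2=\sum_{i,j\in A}G_{ij}.$$
The right side is at most $\sum_{i\in A}\psi_i$. By Cauchy–Schwarz, it is also at most $|A|\sum_{i\in A}G_{ii}$.

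**Part 3.** Each $\nabla_i$ is an orthogonal projection, so
$$\sum_{i\notin S}G_{ii}=T^2\langle RF,L_SRF\rangle=\int\frac{T^2\lambda}{(1+T\lambda)^2}\,d\nu(\lambda).$$
The integrand is at most $\min(1/\lambda,T/4)\le t$, which proves the first bound.

For the second, (3) gives $\sum_{i,j}G_{ij}=\|(I-R)F_0\|^2\le1-v(S)$. Proposition 1, applied to $h=TRF$, gives
$$\sum_{i,j}(-G_{ij})_+\le\sum_{i,j}\rho_{ij}\|u_i\|\|u_j\|\le\rho\sum_iG_{ii}\le\rho t\,(1-v(S)).$$
Adding these two inequalities bounds $\sum_i\psi_i$. ∎

## D Proof of Proposition 3

For an assignment $\omega$ to some features that has positive probability, let $\mathcal D_\omega$ be the conditional distribution. It is a Markov random field on the same graph. Its relaxation time is at most $\tau$, as one sees by applying (1) to functions multiplied by the indicator of $\omega$.

Let $B_i$ be the ball of radius $r$ around $i$, so that $|B_i|\le b$. For two distributions, write $d_U$ for the total variation distance between their marginals on $\bar U$. This distance cannot increase when $U$ grows.

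**Lemma 1.** *For every $\omega$ and $i$,*
$$\mathbb E_{x_i\sim\mathcal D_\omega}\;d_{B_i}\big(\mathcal D_\omega(\cdot\mid x_i),\,\mathcal D_\omega\big)\le\varepsilon.$$

*Proof.* Work under $\mathcal D_\omega$. Let $B=B_i$, and let $h$ be the one-hot encoding of $x_i$. The left side is the total variation distance between the joint law of $(x_i,x_{\bar B})$ and the product of its marginals. It therefore equals $\frac12\mathbb E|P_Bh-\mathbb Eh|_1$, where $|\cdot|_1$ is the $\ell_1$ norm.

Put $s=\tau\ln(q/\varepsilon)$. From the same point, run two continuous-time Gibbs samplers for time $s$. The first updates all features, and the second updates only those in $B$. Let $h_1$ and $h_2$ be the expected final values of $h$, as functions of the starting point. By (1),
$$\mathbb E|h_1-\mathbb Eh|_1\le\sqrt q\,e^{-s/\tau}\le\varepsilon.$$
Also $P_Bh_2=P_Bh$, because $P_B\nabla_j=0$ for $j\in B$.

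Couple the samplers by using the same Poisson clocks and the same randomness at each update. A feature in $B$ can first disagree only when its clock rings and a neighbor already disagrees. Tracing a disagreement at $i$ backwards until it leaves $B$ gives a path $i,j_1,\dots,j_r$ of distinct features such that the clocks of $j_r,\dots,j_1$ ring in that order. There are at most $\Delta^r$ paths, and each has such rings with probability at most $s^r/r!$. The probability of disagreement is thus at most
$$(e\Delta s/r)^r\le e^{-r}\le\varepsilon/2.$$
It follows that $|h_1-h_2|_1\le\varepsilon$ pointwise. Since $P_B$ is a conditional expectation,
$$\tfrac12\mathbb E|P_Bh-\mathbb Eh|_1\le\tfrac12\mathbb E|h_2-\mathbb Eh|_1\le\varepsilon.\qquad∎$$

Now run the decision tree for $g$ on $x\sim\mathcal D$. For $0\le t\le k$, let $\omega_t$ be the assignment seen after $t$ queries. Let $U_t$ be the union of the balls around the features queried so far. If the tree has stopped, keep both unchanged. The assignment $\omega_t$, viewed as a node of the tree, determines both $U_t$ and $U_{t+1}$.

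We first claim that
$$\mathbb E\,d_{U_t}(\mathcal D_{\omega_t},\mathcal D)\le t\varepsilon.\tag{4}$$
Apply the triangle inequality along $\omega_0,\dots,\omega_t$. If query number $l\le t$ reads feature $i$, then $B_i\subseteq U_t$, so
$$d_{U_t}(\mathcal D_{\omega_l},\mathcal D_{\omega_{l-1}})\le d_{B_i}(\mathcal D_{\omega_l},\mathcal D_{\omega_{l-1}}).$$
By Lemma 1, the right side has expectation at most $\varepsilon$ given $\omega_{l-1}$. This proves (4).

Define $H_t(x)=(P_{U_t}H)(x)$, where the projection is taken under the unconditioned $\mathcal D$, with $U_t$ treated as a fixed set. Then $H_0=H$. For fixed sets $U\subseteq U'$ with $|U'|\le kb$, inequality (1) gives
$$\|P_UH-P_{U'}H\|\le\|H-P_{U'}H\|\le\sqrt{\tau kb}\,\max_j\|\nabla_jH\|.$$
Given $\omega_t$, the quantity $|H_t-H_{t+1}|$ is a fixed function of $x_{\bar U_t}$ with values in $[0,2]$. Comparing its means under $\mathcal D_{\omega_t}$ and $\mathcal D$ and using (4), we get
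$$\mathbb E|H_t-H_{t+1}|\le\sqrt{\tau kb}\,\max_j\|\nabla_jH\|+2t\varepsilon.\tag{5}$$

Finally, $g$ is determined by $\omega_k$, and $P_UH$ has mean $\mathbb EH$ under $\mathcal D$ for every fixed $U$. Another use of (4) gives
$$|\langle g,H_k\rangle-\mathbb Eg\cdot\mathbb EH|\le2k\varepsilon.$$
Add (5) for $t=0,\dots,k-1$. The terms involving $\varepsilon$ total $k(k+1)\varepsilon\le2k^2\varepsilon$. ∎

## E Proof of Theorems 1 and 2

**Implementation.** We estimate $v_T(S)$ by comparing the labels at the two ends of a run. To estimate $G_{ij}$, draw $x\sim\mathcal D$. Obtain $x'$ by resampling feature $i$ of $x$, and independently obtain $x''$ by resampling feature $j$ of $x$. Let $z_1,z_2,z_3,z_4$ be the endpoints of independent runs from $x,x',x,x''$, respectively. The random variable
$$T^2\,\big(F(z_1)-F(z_2)\big)\cdot\big(F(z_3)-F(z_4)\big)$$
has conditional mean $u_i(x)\cdot u_j(x)$ and absolute value at most $2T^2$.

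Every round that does not return adds a feature, and the algorithm returns when $S=[n]$. By Hoeffding's inequality, $\mathrm{poly}(n,T,1/\gamma)$ samples make all estimates accurate with probability at least $0.95$. A run has expected length at most $Tn$. This proves the time bound.

**Value of the output.** With accurate estimates, the returned set has $v_T(S)\ge\delta-3\gamma/4$. If $T\ge16\tau/\gamma$, part 1 of Proposition 2 gives $v(S)\ge\delta-\gamma$.

**Progress in one round.** Fix $S^*$ with $|S^*|=k$ and $v(S^*)\ge\delta$. If $k=0$, accurate estimates make the algorithm return at once, so assume that $k\ge1$.

Consider a round with accurate estimates that does not return, and let $A=S^*\setminus S$. Then $v_T(S)<\delta-\gamma/4$, while $v(S\cup A)\ge\delta$ by monotonicity. Since $\sqrt y-\sqrt z\ge(y-z)/2$ for $0\le z\le y\le1$, we obtain
$$m(A)\ge\gamma^2/64.\tag{6}$$

The estimation errors change any sum of scores $\psi_i$ by at most $\gamma^2/128$. By (6) and part 2 of Proposition 2, this is at most $\frac12\sum_{i\in A}\psi_i$. They change any sum of diagonal entries by at most $\gamma^2/(128n)\le\frac12\sum_{i\in A}G_{ii}$. Each draw in step 4 therefore lands in $A$ with at least one third of the probability it would have under exact scores. By parts 2 and 3 of Proposition 2, the round adds an element of $A$ with probability at least
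$$\frac{m(A)}{3\min\{1+\rho t,\;kt\}\,(1-v(S))},\qquad t=\min(\tau,T/4).\tag{7}$$

For Theorem 2, inequality (6) shows that (7) is at least
$$p=\frac{\gamma^2}{192\min\{1+\rho T,\;kT\}}.$$

For Theorem 1, put $a=\delta-v(S)>\gamma/4$. Since $v_T(S)-v(S)\le\gamma/16\le a/4$, we have $m(A)\ge a/4$. Also $1-v(S)=1-\delta+a$. Hence (7) is at least
$$p=\frac{\gamma}{48\min\{1+\rho\tau,\;k\tau\}\,(1-\delta+\gamma)}.$$

**Size of the output.** Let $N$ count the accurate rounds that do not return. At most $k$ rounds can add a new element of $S^*$, so $p\,\mathbb EN\le k$. By Markov's inequality, $N\le20k/p$ with probability at least $0.95$. If in addition all estimates are accurate, then $|S|\le2N\le40k/p$. This proves both theorems. ∎

## F Proof of Theorem 3

Fix sets $S,A$ and let $h=P_SF$. For every $B\supseteq S$,
$$v_{\rm con}(B)-v_{\rm con}(S)=\|h-P_Bh\|^2.$$
We have $\nabla_ih=0$ for $i\in S$, and $\|\nabla_ih\|\le\|h-P_{S\cup\{i\}}h\|$ for every $i$. Applying (1) to the complement of $S\cup A$ gives
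$$v_{\rm con}(S\cup A)-v_{\rm con}(S)\le\tau\sum_{i\in A\setminus S}\big(v_{\rm con}(S\cup\{i\})-v_{\rm con}(S)\big).\tag{8}$$

Start from $S=\emptyset$ and estimate values to within $\beta=\gamma/(8\bar\tau n)$. Polynomially many samples make all estimates accurate with probability at least $0.9$, and we assume that they are. Stop when the estimate for $S$ is at least $\delta-3\gamma/4$. Otherwise add the feature that gives the largest estimated value. The returned set has value at least $\delta-\gamma$.

While the algorithm continues, the deficit $a=\delta-v_{\rm con}(S)$ exceeds $\gamma/2$. Apply (8) with $A$ a $\delta$-contrastive reason of size $k$. Some feature gains at least $a/(\tau k)$, so the chosen feature gains at least
$$\frac a{\tau k}-2\beta\ge\frac a{2\tau k}.$$
The deficit is initially at most one. It is therefore at most $\gamma/2$ after $\lceil2\tau k\ln(2/\gamma)\rceil$ additions. ∎

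## G Proof of Theorem 4 and Corollary 1

**The algorithm.** Take $b$ from Proposition 3 with $\varepsilon=\gamma/(16k^2)$, and set
$$T=\frac{\gamma^2}{64k},\qquad\theta=\frac{\gamma^2}{64\tau k^3b},\qquad M=\Big\lceil\frac{16}{T\theta\gamma}\Big\rceil.$$
This $M$ has the stated order.

Start from $S=\emptyset$. In each round, let $\omega$ be the assignment $x_S$. A subscript $\omega$ will mean that a quantity is computed under $\mathcal D_\omega$. For every $j\notin S$, estimate $\|\nabla_jR_SF\|_\omega^2$ to within $\theta/4$. This is done as in Appendix E, with fresh samples from $\mathcal D_\omega$. If all estimates are at most $3\theta/4$, return $S$. Otherwise add a feature with the largest estimate. Return $S$ in any case after $M$ additions.

Use enough samples that all estimates are accurate except with probability $\gamma/8$. The expected time is $\mathrm{poly}(n,M)$.

The algorithm reads $x$ only on $S$. Given its history, $x$ therefore has law $\mathcal D_\omega$. In particular, for the final assignment $\omega$,
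$$\mathbb E\,v_x(S(x))=\mathbb E\,|\mathbb E_\omega F|^2.\tag{9}$$
The same identity holds for every adaptive explainer.

**The algorithm usually stops early.** Let $\Phi(\omega)=\langle F,R_SF\rangle_\omega\in[0,1]$ and $H=R_SF$. The average of $\Phi$ after reading feature $j$ is $\langle F,R_{S\cup\{j\}}F\rangle_\omega$. Every positive invertible operator $Q$ satisfies $\langle F,Q^{-1}F\rangle\ge2\langle F,H\rangle-\langle H,QH\rangle$. Taking $Q=I+TL_S-T\nabla_j$ gives
$$\langle F,R_{S\cup\{j\}}F\rangle_\omega\ge\Phi(\omega)+T\|\nabla_jH\|_\omega^2.$$
Thus no addition decreases $\Phi$ in expectation, and an addition based on accurate estimates increases it by at least $T\theta/2$. The expected number of such additions is at most $2/(T\theta)\le\gamma M/8$. Hence, except with probability $\gamma/4$, the final assignment satisfies
$$\max_{j\notin S}\|\nabla_jR_SF\|_\omega^2\le\theta.\tag{10}$$

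**No shallow explainer can then add much.** Suppose that (10) holds. Run an optimal explainer of depth $k$, which we may take to be deterministic, under $\mathcal D_\omega$. Let $g$ be the conditional mean of $F$ at its leaf.

The function $g\cdot\mathbf 1[j\text{ is not read}]$ does not depend on $x_j$. Hence $\|\nabla_jg\|_\omega^2\le\Pr_\omega[j\text{ is read}]$, and so $\langle g,L_Sg\rangle_\omega\le k$. Since $(T\lambda/(1+T\lambda))^2\le T\lambda$, it follows that $\|g-R_Sg\|_\omega\le\sqrt{Tk}$.

The functions $g$, $F$ and $H=R_SF$ have the same mean. Proposition 3, applied to $\mathcal D_\omega$, therefore gives
$$\begin{aligned}\|g\|_\omega^2-|\mathbb E_\omega F|^2&=\langle g-R_Sg,F\rangle_\omega+\big(\langle g,H\rangle_\omega-\mathbb E_\omega g\cdot\mathbb E_\omega H\big)\\&\le\sqrt{Tk}+k\sqrt{\tau kb\theta}+2k^2\varepsilon=\frac{3\gamma}8.\end{aligned}$$
When (10) fails, the left side is at most one.

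The function $g$ is the conditional mean of $F$ given both the optimal explainer's leaf and our algorithm's history. Jensen's inequality thus gives $\mathbb E\|g\|_\omega^2\ge\mathrm{opt}_k$. By (9),
$$\mathbb E\,v_x(S(x))\ge\mathrm{opt}_k-\frac{3\gamma}8-\frac\gamma4\ge\mathrm{opt}_k-\gamma.\qquad∎$$

**Proof of Corollary 1.** We first show that $\mathrm{opt}_k\ge1-\gamma$ for $k=\lceil32K^2/\gamma^3\rceil$. Fix a smallest exact reason $C(x)$ for each $x$. At a node $\omega$ of a decision tree, let $\alpha_j=\Pr_\omega[j\in C(x)]$, and let $W$ be the sum of the $\alpha_j$ over unread features. Stop if $|\mathbb E_\omega F|^2\ge1-\gamma/2$ or $W\ge4K/\gamma$. Otherwise read an unread feature with the largest $\alpha_j$.

At a node that does not stop, independent $x,z\sim\mathcal D_\omega$ have different labels with probability more than $\gamma/2$. In that event they differ on a feature of $C(x)\cap C(z)$, since otherwise one input would extend both reasons. That feature is unread. Summing over unread features, we get $\sum_j\alpha_j^2>\gamma/2$, and hence $\max_j\alpha_j>\gamma^2/(8K)$.

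Reading $j$ decreases $W$ by $\alpha_j$ in expectation, and initially $W\le K$. So the expected depth is at most $8K^2/\gamma^2$, and cutting the tree at depth $k$ affects probability mass at most $\gamma/4$. Since $W$ is a nonnegative supermartingale, the tree stops with $W\ge4K/\gamma$ with probability at most $\gamma/4$. By (9), the truncated tree has value at least $1-\gamma$.

Theorem 4 now gives $\mathbb E[1-v_x(S(x))]\le2\gamma$. For the parameters $\varepsilon,\eta$ of the corollary, take $\gamma=\varepsilon\eta/2$ and apply Markov's inequality. ∎

## H Proof of Theorem 5

We reduce from Label Cover. An instance is a bipartite graph in which each edge $e$ has a nonempty set $\Pi_e$ of accepted label pairs. Its value is the largest fraction of edges accepted by one labeling of the vertices.

We use the following standard consequence of the PCP theorem and parallel repetition (Raz, 1998), applied to 3SAT-5 (Feige, 1998). There is a constant $C$ such that, for every fixed $\sigma\in(0,1/2)$, it is NP-hard to distinguish value $1$ from value at most $\sigma$. This holds on $d$-regular instances with constant-size label sets, $|\Pi_e|\le m$, and $d,m\le\sigma^{-C}$. The usual biregular instances are made regular by replacing each vertex with as many copies as its degree, which preserves the value.

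Fix $\Lambda\ge2$, let $\sigma=1/(2000\Lambda^2)$, and take an instance with $N$ vertices. Put $k=N+1$ and $a=1/100$.

**The distribution and the model.** Independently for each edge $e$, draw $\vartheta_e\sim\mathrm{Beta}(a,a)$. Then draw independent bits $y_{e,\pi}\sim\mathrm{Bernoulli}(\vartheta_e)$ for $\pi\in\Pi_e$. Split each bit into two *shares*, uniformly subject to their XOR being that bit.

There is one feature for each pair of a vertex and a label. If $e=(u,w)$ and $\pi=(\alpha,\beta)$, the two shares of $y_{e,\pi}$ are stored in the features $(u,\alpha)$ and $(w,\beta)$. Each feature stores at most $dm$ shares. One further feature, the *address*, is an independent uniformly random edge. Conditional sampling is efficient, because the edge gadgets are independent and have constant size.

Fix some $\pi_e\in\Pi_e$ for each edge. The model reads the address $e$ and outputs $y_{e,\pi_e}$. It is a decision tree of depth three.

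**Completeness.** Given a labeling that satisfies every edge, take the address and the $N$ corresponding features. They reveal one bit of the addressed edge. Two distinct bits of an edge differ with probability $a/(2a+1)\le a$. Two conditionally independent predictions thus both equal the revealed bit with probability at least $1-2a=0.98$.

**Soundness.** Suppose that the value is at most $\sigma$, and let $|S|\le\Lambda k\le2\Lambda N$. The set $S$ assigns a list of labels to each vertex. Call an edge *covered* if the lists at its endpoints contain an accepted pair.

At most $N/10$ vertices have lists longer than $20\Lambda$. By regularity, they touch at most a fifth of the edges. Choosing a random label from each nonempty list satisfies every other covered edge with probability at least $1/(20\Lambda)^2$. Those edges therefore form a fraction at most $400\Lambda^2\sigma=1/5$. In total, at most $2/5$ of the edges are covered.

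Add the address to $S$, which can only increase its value. If the addressed edge is not covered, then $S$ contains at most one share of each of its bits. Given $x_S$, the prediction is then a uniform bit. Hence
$$v(S)\le\frac25+\frac35\cdot\frac12=0.7.$$

**Dependence parameters.** Join two features when they store shares of a common edge. This makes the distribution a Markov random field of degree at most $2dm$, so $\rho\le2dm$.

To bound $\tau$, consider one edge and fix any subset of its shares. Suppose that $m'$ of its bits still have a free share. These bits follow a Beta–Bernoulli law with parameters $a_1,a_2\ge a$. Given all the other bits, any two of them have correlation $1/(a_1+a_2+m'-1)$. Their partial correlation norm is therefore $(m'-1)/(a_1+a_2+m'-1)$. By Proposition 1, they satisfy (1) with constant
$$\tau_0=1+\frac m{2a}.$$

Treat the free shares of each bit as one block. A block is equivalent to its bit together with at most one independent uniform bit. By Efron–Stein, the variance of any function is at most $\tau_0+1$ times the sum of its expected conditional variances over single blocks.

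Now consider a block with two free shares. Given everything outside it, its bit takes each value with probability at least $a/(2a+m)$. The two shares are then individually uniform, and their correlation has absolute value at most $1-1/\tau_0$. By Proposition 1, passing from block updates to single-share updates costs another factor $\tau_0$.

The edges and the address remain independent when features are fixed. By Efron–Stein again, the bound $\tau_0(\tau_0+1)$ holds for the whole distribution under single-share updates. The expected conditional variance over a feature is at least that over any one of its at most $dm$ shares. Therefore
$$\tau\le dm\,\tau_0(\tau_0+1)=O(dm^3).$$

It follows that $1+\rho\tau\le\Lambda^{C'}$ for an absolute constant $C'$. Taking $\Lambda=\kappa^{1/C'}$ proves the theorem with $c=1/C'$. ∎
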